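# Dimension-Free Solution of Non-Convex-Concave Min-Max Games using Adaptive Momentum Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive momentum methods are designed for the max-norm geometry, and their matrix variants for the spectral one. Smooth minimization has dimension-free complexity in these geometries, but the known guarantees for general smooth min-max games grow polynomially with the dimension. We show that this growth is unnecessary as soon as one player's problem is concave. For games on boxes that are smooth in the max norm, a restarted adaptive momentum method finds an $\epsilon$-approximate first-order Nash equilibrium with $\mathrm{poly}(1/\epsilon)$ gradient evaluations, independently of the dimension. If logarithmic factors in the dimension are allowed, the cost is $\tilde O(\epsilon^{-6})$, or $\tilde O(\epsilon^{-5})$ for convex-concave games, on all $\ell_p$ balls with $p\ge2$ and on spectral balls. No such bound holds for monotone operators or for games under the Minty condition. In particular, convex-concave games on boxes are exponentially easier than monotone variational inequalities.

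## 1 Introduction

The success of adaptive methods [1, 2] is often explained through geometry: coordinate-wise methods fit the max norm, and Shampoo and Muon fit the spectral norm [3, 4]. For minimization this explanation has a firm basis. If the objective is smooth in any norm, the Frank–Wolfe method converges on the unit ball at a rate that does not involve the dimension $d$ [5].

For games the picture is incomplete. Barazandeh, Tarzanagh and Michailidis [6], following [7], analyze an adaptive momentum method under the Minty condition, and their constants grow linearly with $d$. Mirror-prox [8] needs a strongly convex regularizer, whose range on a box is $\Omega(d)$. Coordinate-wise mirror-prox [9] pays the trace of a diagonal smoothness matrix, which can be of order $d$ times the max-norm smoothness constant. On $\ell_p$ balls, uniformly convex regularizers give exponents of $1/\epsilon$ that grow with $p$ [10]. Area convexity [11] avoids the obstacle for bilinear box-simplex games. Projection-free methods for games assume some strong convexity [12] or introduce it by Euclidean regularization [13]. To our knowledge, no bound polynomial in $1/\epsilon$ and $\log d$ was known even for smooth convex-concave games on boxes.

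This paper proves such a bound, without convexity for the minimizing player, and on boxes removes the dimension altogether. The main observation is that concavity forces one player's gradient to be almost affine along the other player's near-optimal responses. This produces exactly the cancellation that an adaptive method exploits.

The argument uses the payoff function, and we show that it cannot extend to monotone operators. Shugart and Altschuler [14] separated quadratic min-max problems from variational inequalities by a constant factor, and asked for larger gaps beyond the quadratic case. In the max norm the gap is exponential.

Section 2 states the problem and Section 3 presents the algorithm. Section 4 contains the main theorem and Section 5 the lower bounds. All proofs are in the Appendix.

## 2 Formulation of the Min-Max Optimization Problem

We study the game
$$\min_{\theta\in\Theta}\ \max_{\alpha\in\mathcal A}\ F(\theta,\alpha),\tag{1}$$
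where $\Theta\subset\mathbb R^{d_1}$ and $\mathcal A\subset\mathbb R^{d_2}$ are unit balls of two norms, and $d=d_1+d_2$. Other radii are handled by rescaling. Each ball is of one of two kinds:

- an *$\ell_p$ ball* with $2\le p\le\infty$, called a *box* when $p=\infty$;
- a *spectral ball*, consisting of the tuples of matrices of given shapes whose operator norms are all at most one.

Both norms are written $\|\cdot\|$ and their duals $\|\cdot\|_*$. For $z=(\theta,\alpha)\in\mathcal Z=\Theta\times\mathcal A$, put $\|z\|=\max\{\|\theta\|,\|\alpha\|\}$ and $V(z)=(\nabla_\theta F(z),-\nabla_\alpha F(z))$.

**Definition 1 (First-Order Nash Equilibrium).** Let
$$\mathrm{Gap}(z)=\max_{z'\in\mathcal Z}\langle V(z),z-z'\rangle.$$
A point of $\mathcal Z$ with zero gap is a first-order Nash equilibrium.

For convex-concave games, the gap bounds the duality gap. In general it bounds $(1-\|z\|)\|V(z)\|_*$. It also makes sense for operators $V$ that do not come from a game.

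**Definition 2 ($\epsilon$-Stochastic First-Order Nash Equilibrium).** A random point $z\in\mathcal Z$ is an $\epsilon$-SFNE if $\mathbb E\,\mathrm{Gap}(z)\le\epsilon$.

The geometry enters the analysis through the following quantity.

**Definition 3 (Rademacher Average).** For vectors $g=(g_1,\dots,g_T)$ in a normed space and independent uniform signs $\chi_t$, let
$$\mathrm{Rad}(g)=\Big(\mathbb E\big\|\textstyle\sum_t\chi_tg_t\big\|^2\Big)^{1/2}.$$
Gradients are measured in the dual norm. We write $\tau_{\mathcal A}\ge1$ for the least constant such that $\mathrm{Rad}(\alpha_1,\dots,\alpha_T)\le\tau_{\mathcal A}\sqrt T$ for all $T$ and all $\alpha_t\in\mathcal A$.

It is standard that $\tau_{\mathcal A}^2=O(\min\{p,\log d\})$ for $\ell_p$ balls and $\tau_{\mathcal A}^2=O(\log d)$ for spectral balls.

## 3 The RAM Algorithm

The Restarted Adaptive Momentum (RAM) algorithm works in epochs. Within an epoch, the minimizing player runs an adaptive rule near an anchor $x_k$, and the maximizing player approximately best-responds.

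**Algorithm 1: RAM**

*Input:* $r,h\in(0,1)$ and integers $K,T,S$. Set $x_1=0$.

For $k=1,\dots,2K$:

1. Reset the adaptive rule and set $u_1=0$.
2. For $t=1,\dots,T$:
   - Set $\theta_t=(1-r)x_k+r(1-h)u_t$.
   - Obtain $\alpha_t$ by $S$ Frank–Wolfe ascent steps on $F(\theta_t,\cdot)$ over $\mathcal A$, from $0$, with step sizes $2/(s+2)$ for $s=0,\dots,S-1$.
   - Query an estimate $\hat g_t$ of $\nabla_\theta F(\theta_t,\alpha_t)$. Pass it to the adaptive rule, which returns $u_{t+1}\in\Theta$.
3. Set $x_{k+1}=\frac1T\sum_t\theta_t$ and $\bar\alpha_k=\frac1T\sum_t\alpha_t$.

*Output:* $(x_k,\bar\alpha_k)$ for $k$ uniform in $\{K+1,\dots,2K\}$.

It remains to specify the adaptive rule for inputs $g_1,g_2,\dots$.

**(1) Boxes and $\ell_p$ balls.** All operations are element-wise. Let $m_t=\sum_{j\le t}g_j$, $v_t=\sum_{j\le t}g_j^2$, $R_t=\sqrt{m_t^2+v_t}$ and $1/p+1/q=1$. Set
$$u_{t+1}=-\,m_t\odot R_t^{\,q-2}\big/\|R_t\|_q^{q-1},\tag{2}$$
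with value zero in coordinates where $R_t$ vanishes. Then $\|u_{t+1}\|_p\le1$. On a box, (2) is the Adam-type direction $-m_t/\sqrt{m_t^2+v_t}$.

**(2) Spectral balls.** Replace each matrix $U$ by $\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}$, and arrange these blocks along the diagonal of one symmetric $n\times n$ matrix, where $n\le2d_1$. Embed gradients in the same way, with a factor $1/2$. This preserves the pairing and turns $\|\cdot\|$ and $\|\cdot\|_*$ into the operator and nuclear norms.

Let $P(0)=(L/n)I$, with $L$ from Assumption 1 below. For $s\in[t-1,t]$, evolve $P$ by
$$P'=P^{1/2}Y^2P^{1/2},\qquad\text{where }Y=Y^\top\text{ solves }PY+YP=2g_t.\tag{3}$$
Then let $u_{t+1}$ minimize $\langle g_t,u\rangle+\frac12\operatorname{tr}\big(P(t)(u-u_t)^2\big)$ over $\Theta$. For diagonal matrices, (3) is the AdaGrad update. It uses no further gradient evaluations, which are the only cost counted here.

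**(3) Origins.** Playing an online learner against best responses is classical [15]. Restarting it in a small neighborhood follows [16], and the view of Adam as an online learner of increments is from [17]. Regret bounds in terms of Rademacher averages were developed in [18].

## 4 Convergence Analysis

The analysis rests on three assumptions.

**Assumption 1 (Lipschitz Gradient).** For all $z,z'\in\mathcal Z$, $\|V(z)-V(z')\|_*\le L\|z-z'\|$. Also $\|V(0)\|_*\le L$.

The second condition is a normalization, and is automatic if $V$ vanishes somewhere in $\mathcal Z$. Together the two give $\|V\|_*\le2L$. On boxes, the assumption says that $V$ is Lipschitz from $\ell_\infty$ to $\ell_1$. No fixed matrix is assumed to dominate the Hessians.

**Assumption 2 (One-Sided Concavity).** For each $\theta\in\Theta$, the function $F(\theta,\cdot)$ is concave on $\mathcal A$.

Neither convexity in $\theta$ nor strong concavity in $\alpha$ is required.

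**Assumption 3 (Oracle).** A call at $z\in\mathcal Z$ returns $\hat V$ with $\|\hat V\|_*\le2L$ and $\mathbb E\big[\|\hat V-V(z)\|_*\mid\text{past}\big]\le\zeta$.

Exact gradients have $\zeta=0$. The bound on $\hat V$ can be enforced by rescaling, which at most doubles $\zeta$.

The first lemma bounds the regret of the adaptive rules.

**Lemma 1.** *If $\|g_t\|_*\le2L$ for $t\le T$, then for every $u\in\Theta$,*
$$\sum_{t=1}^T\langle g_t,u_t-u\rangle\le c\,\big(\mathrm{Rad}(g)+L\big).$$
*Here $c=60$ for $\ell_p$ balls, and $1\le c=O(\log^{3/2}(dT))$ for spectral balls.*

For arbitrary gradients this gives nothing: on a box, disjointly supported gradients can have $\mathrm{Rad}(g)=2LT$. The next lemma, which is the central step, shows that near-optimal responses cannot produce such gradients.

**Lemma 2.** *Let Assumptions 1 and 2 hold. Let $h\in(0,1)$, $\|\theta\|\le1-h$, and let $\alpha_1,\dots,\alpha_T\in\mathcal A$ have mean $\bar\alpha$. Put*
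$$g_t=\nabla_\theta F(\theta,\alpha_t),\qquad J=F(\theta,\bar\alpha)-\frac1T\sum_tF(\theta,\alpha_t),\qquad\rho=\frac{2J}h+Lh.$$
*Then:*

*(a) $\mathrm{Rad}(g)\le4\tau_{\mathcal A}L\sqrt T+4\rho T$.*

*(b) If $\Theta$ and $\mathcal A$ are boxes, $\mathrm{Rad}(g)\le4L\sqrt T+7\rho T^{3/2}$.*

Set $(\tau,\omega)=(\tau_{\mathcal A},1)$ to use part (a), or $(\tau,\omega)=(1,\sqrt T)$ to use part (b). Given $0<\epsilon\le L$, put $a=\epsilon/(280L)$. Let $T$ be the least integer with $T\ge(c\tau/a)^2$, and choose
$$r=\frac a{c^2\omega^2},\qquad h=14c\omega r,\qquad S=\Big\lceil\frac1{ra}\Big\rceil.\tag{4}$$
Take $K=\lceil1/(ra)\rceil$ in general, and $K=\lceil r^{-1}\log(1/a)\rceil$ if $F$ is convex in $\theta$.

**Theorem 1.** *Let Assumptions 1–3 hold with $\zeta\le Lra$. With these parameters, Algorithm 1 returns an $\epsilon$-SFNE of Game (1). Writing $\kappa=L/\epsilon$, the number of oracle calls is at most an absolute constant times the following.*

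| Geometry | Non-convex-concave | Convex-concave |
|---|---|---|
| Two boxes, using Lemma 2(b) | $\kappa^{10}$ | $\kappa^9\log(2\kappa)$ |
| $\Theta$ an $\ell_p$ ball, $\mathcal A$ an $\ell_{p'}$ ball | $\kappa^6\min\{p',\log d\}$ | $\kappa^5\log(2\kappa)\min\{p',\log d\}$ |
| Any pair of $\ell_p$ or spectral balls | $\kappa^6\log^{10}(d\kappa)$ | $\kappa^5\log^{11}(d\kappa)$ |

The first row does not involve $d$, and the exponents in the second do not involve $p$ or $p'$. We do not claim that these exponents are optimal.

**Corollary 1.** *Let Assumptions 1 and 2 hold on two boxes. Suppose that independent unbiased samples of $V(z)$ are available, and that their coordinate-wise standard deviations sum to at most $\sigma$. Then an $\epsilon$-SFNE can be found with a number of samples polynomial in $L/\epsilon$ and $\sigma/\epsilon$, and independent of $d$.*

Indeed, a rescaled mini-batch of size $m$ has $\zeta\le2\sigma/\sqrt m$, so $m=O(1+\sigma^2\kappa^8/L^2)$ suffices.

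## 5 Lower Bounds

Extragradient analyses, including that of [6], use only monotonicity of $V$ or the Minty condition. The latter asks for a point $z_*\in\mathcal Z$ with $\langle V(z),z-z_*\rangle\ge0$ for all $z\in\mathcal Z$. Neither condition can replace Assumption 2.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal Z=[-1,1]^d$ and $\kappa,d\ge1/c_0$. Consider a randomized algorithm that makes at most $N_0$ exact queries in $\mathcal Z$.*

*(I) If it returns an $\epsilon$-SFNE for every monotone operator satisfying Assumption 1, then*
$$N_0\ge c_0\min\big\{e^{c_0\kappa^{1/3}},\ (d/\log d)^{1/3}\big\}.$$

*(II) If it does so for every game satisfying Assumption 1 and the Minty condition, then, even if queries also return $F(z)$,*
$$N_0\ge c_0\min\big\{e^{c_0\kappa},\ d/\log d\big\}.$$

Thus, under the Minty condition, a nearly linear dependence on $d$ is unavoidable already at accuracy of order $L/\log d$. Combining part (I) with Theorem 1 gives the separation.

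**Corollary 2.** *On boxes, in the worst case over all dimensions, convex-concave games need $O(\kappa^9\log 2\kappa)$ gradient evaluations, while monotone variational inequalities need $\exp(\Omega(\kappa^{1/3}))$ operator evaluations.*

## Appendix

**Remark 1.** We use three classical inequalities.

1. *Khintchine.* For $b\in\mathbb R^T$, $\mathbb E|\sum_t\chi_tb_t|\ge\|b\|_2/\sqrt2$.
2. *Matrix Khintchine* [19]. For symmetric $n\times n$ matrices $B_t$, $\mathbb E\|\sum_t\chi_tB_t\|_{\rm op}^2\le C\log(2n)\|\sum_tB_t^2\|_{\rm op}$, with $C$ absolute.
3. *Grothendieck* [20]. For a real matrix $M$ and Euclidean vectors $w_j$, $\sum_i\|\sum_jM_{ij}w_j\|_2\le2\|M\|_{\infty\to1}\max_j\|w_j\|_2$.

### Proof of Lemma 1

**$\ell_p$ balls.** Let $s_t=\sqrt{v_t}$, $N_t=\|s_t\|_q$ and $\Psi_t=\|R_t\|_q\ge N_t$. We claim that
$$\Psi_t\le\Psi_{t-1}-\langle g_t,u_t\rangle+40(N_t-N_{t-1}).\tag{5}$$

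Fix a coordinate with $g\ne0$, drop the indices, and mark updated values with primes. Concavity of $x^{q/2}$ gives $s'^q-s^q\ge\frac q2s'^{q-2}g^2$. Put
$$D=R'^q-R^q-qmR^{q-2}g,$$
where the last term is zero if $R=0$. Note that $R'^2=R^2+2mg+2g^2$.

- If $|g|\le R$, concavity gives $D\le qR^{q-2}g^2$, and $s'\le\sqrt2R$.
- If $|g|>R$, then $R'\le\sqrt5|g|$, so $D\le7|g|^q$, and $s'\le\sqrt2|g|$.

In both cases $D\le20(s'^q-s^q)$. Summing over coordinates,
$$\Psi_t^q\le\Psi_{t-1}^q-q\Psi_{t-1}^{q-1}\langle g_t,u_t\rangle+20(N_t^q-N_{t-1}^q).$$

If $0<N_t\le2N_{t-1}$, then (5) follows from concavity of $x^{1/q}$ and the bound $N_t^q-N_{t-1}^q\le qN_t^{q-1}(N_t-N_{t-1})$. Otherwise use $R'\le R+\sqrt2|g|$, which gives
$$\Psi_t-\Psi_{t-1}+\langle g_t,u_t\rangle\le3\|g_t\|_q\le3N_t\le6(N_t-N_{t-1}).$$
This proves (5).

Sum (5) and use $-\langle m_T,u\rangle\le\Psi_T$. The regret is at most $40N_T$. Jensen's inequality and Remark 1(1) give $N_T\le\sqrt2\,\mathrm{Rad}(g)$.

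**Spectral balls.** The matrix $P$ increases in the semidefinite order. On $[t-1,t]$,
$$\operatorname{tr}P'=\operatorname{tr}(PY^2)=\langle g_t,Y\rangle=\max_{W=W^\top}\big\{2\langle g_t,W\rangle-\operatorname{tr}(PW^2)\big\}.\tag{6}$$
This quantity is non-increasing on $[t-1,t]$ and is at most $4nL$. Hence (3) has a solution on $[0,T]$, and $P(T)\preceq\Lambda P(0)$ with $\Lambda=5n^2T$.

Optimality of $u_{t+1}$, together with (6) at $s=t$, gives
$$2\langle g_t,u_t-u\rangle\le\operatorname{tr}\big(P(t)[(u_t-u)^2-(u_{t+1}-u)^2]\big)+\operatorname{tr}P(t)-\operatorname{tr}P(t-1).$$
Since $0\preceq(u_t-u)^2\preceq4I$, summation by parts bounds the regret by $\frac52\operatorname{tr}P(T)$.

Let $\bar Y_t=\int_{t-1}^tY\,ds$, so that $\bar Y_t^2\preceq\int_{t-1}^tY^2ds$. By (6), Cauchy–Schwarz and Remark 1(2),
$$\operatorname{tr}P(T)-L=\mathbb E\Big\langle\sum_t\chi_tg_t,\sum_t\chi_t\bar Y_t\Big\rangle\le\mathrm{Rad}(g)\sqrt{C\log2n}\,\Big\|\int_0^TY^2ds\Big\|_{\rm op}^{1/2}.$$

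It remains to bound the last factor; a related discrete estimate appears in [4]. For a Euclidean unit vector $x$, we have $\|Yx\|_2=\|P'^{1/2}P^{-1/2}x\|_2$. We use the identities
$$P^{-1/2}=\frac1\pi\int_0^\infty(P+\mu)^{-1}\frac{d\mu}{\sqrt\mu},\qquad\frac d{ds}(P+\mu)^{-1}=-(P+\mu)^{-1}P'(P+\mu)^{-1}.$$
Minkowski's inequality, followed by rescaling $\mu$ by $L/n$, yields
$$\Big(\int_0^T\|Yx\|_2^2ds\Big)^{1/2}\le\frac1\pi\int_0^\infty\Big(\frac1{1+\mu}-\frac1{\Lambda+\mu}\Big)^{1/2}\frac{d\mu}{\sqrt\mu}\le\frac{4+\log\Lambda}\pi.$$
The last step bounds the bracket by $\min\{1,1/\mu,\Lambda/\mu^2\}$. ∎

### Proof of Lemma 2

Let $\bar g$ be the mean of the $g_t$. For $\xi\in[-1,1]^T$ with mean $\bar\xi$, define the probability weights $\lambda_t(\xi)=\frac1T\big(1+\frac{\xi_t-\bar\xi}2\big)$, and set
$$\alpha(\xi)=\sum_t\lambda_t(\xi)\alpha_t=\bar\alpha+\frac1{2T}\sum_t\xi_t(\alpha_t-\bar\alpha).$$
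Consider the Jensen gap
$$J_\xi(\theta')=F(\theta',\alpha(\xi))-\sum_t\lambda_t(\xi)F(\theta',\alpha_t).$$
It is non-negative on all of $\Theta$, and its gradient is $2L$-Lipschitz. Concavity also gives $J_\xi(\theta)+J_{-\xi}(\theta)\le2J$. Therefore, for every $\|u\|\le1$,
$$0\le J_\xi(\theta+hu)\le2J+h\langle\nabla J_\xi(\theta),u\rangle+Lh^2.$$
Write $G=\nabla_\theta F(\theta,\cdot)$ and $e(\xi)=\nabla J_\xi(\theta)$. We have shown that
$$G(\alpha(\xi))=\bar g+\frac1{2T}\sum_t\xi_t(g_t-\bar g)+e(\xi),\qquad\|e(\xi)\|_*\le\rho.\tag{7}$$
Since $\mathrm{Rad}(g)\le\mathrm{Rad}(g-\bar g)+2L\sqrt T$, it suffices to bound the centered sequence.

**(a)** Subtract (7) at $\xi=0$ from (7) at $\xi=\chi$. As $G$ is $L$-Lipschitz,
$$\Big\|\sum_t\chi_t(g_t-\bar g)\Big\|_*\le L\Big\|\sum_t\chi_t(\alpha_t-\bar\alpha)\Big\|+4\rho T.$$
Hence $\mathrm{Rad}(g-\bar g)\le2\tau_{\mathcal A}L\sqrt T+4\rho T$.

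**(b)** We linearize $G$ by averaging its derivative, in the spirit of [21]. Extend $G$ to $\mathbb R^{d_2}$ by clipping its argument to the box, and mollify. This preserves the Lipschitz constant. With the $g_t$ kept fixed, it preserves (7) up to an arbitrarily small increase of $\rho$. So we may assume that $G$ is smooth.

Let the $\xi_t$ be independent with density $\cos^2(\pi s/2)$ on $[-1,1]$, and put $W_t=\pi\tan(\pi\xi_t/2)$. Then $\mathbb EW_t^2=\pi^2$, and integration by parts gives $\mathbb E\,\partial_te=\mathbb E[W_te]$. The averaged Jacobian $M=\mathbb E\,DG(\alpha(\xi))$ has $\|M\|_{\infty\to1}\le L$. Differentiating (7) in $\xi_t$ and taking expectations,
$$g_t-\bar g=M(\alpha_t-\bar\alpha)-2T\,\mathbb E[W_te(\xi)].$$

Measure both terms in the norm $\mathcal N(b)=\sum_i(\sum_tb_{t,i}^2)^{1/2}$, which dominates $\mathrm{Rad}(b)$ by Minkowski's inequality. Each coordinate $j$ has $\sum_t(\alpha_{t,j}-\bar\alpha_j)^2\le T$. So Remark 1(3) bounds the first term by $2L\sqrt T$. The second is at most
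$$2T\,\mathbb E\big[\|W\|_2\|e\|_1\big]\le2\pi\rho T^{3/2}.\qquad∎$$

### Proof of Theorem 1

Let $\phi(\theta)=\max_{\alpha\in\mathcal A}F(\theta,\alpha)$. By (4), $h\le14a<1$, and by induction $\|x_k\|\le1-h$. There are four steps: we bound the response error, analyze one epoch, relate its progress to the gap, and sum over epochs.

**Step 1** shows that $\delta_t=\phi(\theta_t)-F(\theta_t,\alpha_t)$ satisfies $\mathbb E\delta_t\le10Lra$.

A Frank–Wolfe step of size $\gamma$, with gradient error of norm $e$, turns suboptimality $\delta$ into at most $(1-\gamma)\delta+2\gamma e+2L\gamma^2$. Induction with $\gamma=2/(s+2)$ gives $\mathbb E\delta_t\le8L/(S+2)+2\zeta\le10Lra$.

**Step 2** shows that, with $\theta(u)=(1-r)x_k+r(1-h)u$,
$$\mathbb E\Big[\phi(x_{k+1})-\min_{u\in\Theta}F(\theta(u),\bar\alpha_k)\Big]\le122Lra.\tag{8}$$

Fix a realization of the epoch and any $u\in\Theta$. Let $\theta=\theta(u)$, and define $g_t$ and $J$ as in Lemma 2. Let $\bar\delta$ be the mean of the $\delta_t$, and $\bar e$ the mean of $\|\hat g_t-\nabla_\theta F(\theta_t,\alpha_t)\|_*$.

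Since $\|\theta_t-x_{k+1}\|\le2r$ and $x_{k+1}$ is the mean of the $\theta_t$, smoothness gives $\phi(x_{k+1})\le\frac1T\sum_t\phi(\theta_t)+2Lr^2$. Using also $\|\theta_t-\theta\|\le2r$,
$$\begin{aligned}\phi(x_{k+1})-F(\theta,\bar\alpha_k)&\le\frac1T\sum_t\big[F(\theta_t,\alpha_t)-F(\theta,\alpha_t)\big]-J+\bar\delta+2Lr^2\\&\le\frac{r(1-h)}T\sum_t\langle\hat g_t,u_t-u\rangle-J+\bar\delta+2r\bar e+4Lr^2.\end{aligned}$$

By the triangle inequality, $\mathrm{Rad}(\hat g)\le\mathrm{Rad}(g)+T(2Lr+\bar e)$. So Lemmas 1 and 2 bound the first term on the right by
$$rc\Big[\frac{5\tau L}{\sqrt T}+7\omega\Big(\frac{2J}h+Lh\Big)+2Lr+\bar e\Big].$$
Because $h=14c\omega r$, the two terms containing $J$ cancel. As $c,\omega\ge1$, we obtain
$$\phi(x_{k+1})-F(\theta(u),\bar\alpha_k)\le\bar\delta+\frac{5c\tau Lr}{\sqrt T}+104c^2\omega^2Lr^2+3cr\bar e.$$
The right side does not depend on $u$. Its expectation is at most $(10+5+104+3)Lra$, which proves (8).

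**Step 3** bounds the gap at $z_k=(x_k,\bar\alpha_k)$.

Put $\Gamma_k=\phi(x_k)-\min_uF(\theta(u),\bar\alpha_k)$. For all $u\in\Theta$ and $\alpha\in\mathcal A$,
$$\begin{aligned}\Gamma_k&\ge F\big(x_k,\bar\alpha_k+r(\alpha-\bar\alpha_k)\big)-F(\theta(u),\bar\alpha_k)\\&\ge r\big\langle V(z_k),\,z_k-((1-h)u,\alpha)\big\rangle-4Lr^2.\end{aligned}$$
Therefore
$$\mathrm{Gap}(z_k)\le\Gamma_k/r+4Lr+2Lh\le\Gamma_k/r+32La.\tag{9}$$

**Step 4** combines the epochs.

Let $\phi_*=\min_{(1-h)\Theta}\phi$ and $\Delta_k=\mathbb E\phi(x_k)-\phi_*\in[0,4L]$. By (8), $\mathbb E\Gamma_k\le\Delta_k-\Delta_{k+1}+122Lra$. Averaging (9) over $K<k\le2K$ shows that the output $z$ satisfies
$$\mathbb E\,\mathrm{Gap}(z)\le\frac{\Delta_{K+1}}{rK}+154La.$$
For $K\ge1/(ra)$, this is at most $158La\le\epsilon$.

If $F$ is convex in $\theta$, then $\phi$ is convex, and so $\min_uF(\theta(u),\bar\alpha_k)\le(1-r)\phi(x_k)+r\phi_*$. Then (8) gives $\Delta_{k+1}\le(1-r)\Delta_k+122Lra$. For $K\ge r^{-1}\log(1/a)$ we get $\Delta_{K+1}\le126La$ and $rK\ge1$. The expected gap is at most $280La=\epsilon$.

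The algorithm makes $2KT(S+1)$ calls. This is $O(c^4\omega^4Ta^{-4})$ in general and $O(c^4\omega^4Ta^{-3}\log(1/a))$ in the convex case. Substituting $T=O(c^2\tau^2a^{-2})$ and the values of $c,\tau,\omega$ gives the table. ∎

### Proof of Theorem 2

We use hidden signs [22] and a robust zero-chain [23]. Call $Q:[-1,1]^N\to\mathbb R_+^N$ a *$\nu$-chain* if it has the following two properties.

- **(C1)** If $0\le t<N$ and $|u_j|\le\nu$ for all $j>t$, then $Q_j(u)=0$ for $j>t+1$, and $Q(u)=Q(u_1,\dots,u_{t+1},0,\dots,0)$.
- **(C2)** If $|u_N|\le\nu$, then $\langle Q(u),u+\mathbf1\rangle\ge1/4$.

**Step 1** turns a chain into a hard instance.

Let $n=\lceil2\nu^{-2}\log(4N^2)\rceil$ and split $z\in[-1,1]^{Nn}$ into $N$ blocks $z^j$. Draw $s=(s^1,\dots,s^N)$ uniformly from $\{\pm1\}^{Nn}$, and define
$$(Bz)_j=\langle s^j,z^j\rangle/n,\qquad V(z)=B^\top Q(Bz).$$
The map $B$ is non-expansive in $\ell_\infty$, and $B^\top$ is non-expansive in $\ell_1$. So $V$ inherits Assumption 1 from $Q$, and also monotonicity if $Q$ has it. With $u=Bz$,
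$$\mathrm{Gap}(z)\ge\langle V(z),z+s\rangle=\langle Q(u),u+\mathbf1\rangle\ge0.\tag{10}$$
In particular, the Minty condition holds with $z_*=-s$.

Fix the random seed of an algorithm making $N-1$ queries, and regard its output as query $N$. Simulate it by answering query $t$ with the first $t$ blocks of $B^\top Q(u_1,\dots,u_t,0,\dots,0)$ and zeros elsewhere. Query $t$ then depends only on $s^1,\dots,s^{t-1}$.

By Hoeffding's inequality and a union bound, with probability at least $1/2$ every query $t$ has $|u_j|\le\nu$ for all $j\ge t$. On this event, (C1) shows that the simulated and true runs agree. By (C2) and (10), the output then has gap at least $1/4$. Averaging over seeds, some fixed $s$ forces expected gap at least $1/8$.

**Step 2** introduces a regularizer used in both constructions.

For $\eta>0$, let $\lambda=\eta/\log(N+1)$ and $\psi(x)=\lambda\int_0^x\log(1+Ny)\,dy$. On $[0,1]$ we have $0\le\psi'\le\eta$ and $\psi''(x)=\lambda/(x+1/N)$. By Cauchy–Schwarz, probability vectors $w,w'$ with at most $N$ entries satisfy
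$$\langle\psi'(w)-\psi'(w'),w-w'\rangle\ge\tfrac\lambda2\|w-w'\|_1^2.\tag{11}$$

**Step 3** constructs a monotone chain.

Let $\ell=\lceil\log_2N\rceil$, $\eta=1/(128\ell)$, $\nu=1/(16N)$, and $\mu_k=2^{-k}$ for $0\le k\le\ell$. Let $\mathcal W$ consist of the tuples $w=(w^0,\dots,w^\ell)$ with $w^k\in\mathbb R_+^N$ and $\|w^k\|_1=\mu_k$.

The map $(Ex)_j=\sum_{i<j}x_i-\sum_{i>j}x_i$ is skew-symmetric, and $(Ex)_j$ is non-decreasing in $j$ when $x\ge0$. Define
$$C_j^k=\frac j{4N}-u_j+4\eta\sum_{l=0}^\ell\big(\ell-\min\{k,l\}\big)(Ew^l)_j.$$
Let $w(u)$ solve the variational inequality on $\mathcal W$ for the operator with entries $C_j^k+\mu_k\psi'(w_j^k/\mu_k)$. A solution exists since the operator is continuous and $\mathcal W$ is compact and convex. The part of $C$ that is linear in $w$ is skew-symmetric, so by (11) the solution is unique. Set $Q(u)=\sum_kw^k(u)$.

Adding the variational inequalities at $u$ and $u'$ gives
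$$\langle Q(u)-Q(u'),u-u'\rangle\ge\frac\lambda2\sum_k\|w^k(u)-w^k(u')\|_1^2\ge\frac{\lambda\,\|Q(u)-Q(u')\|_1^2}{2(\ell+1)}.\tag{12}$$
Thus $Q$ is monotone and $O(\log^3N)$-Lipschitz from $\ell_\infty$ to $\ell_1$. Also $1\le\|Q\|_1\le2$. Each $w^k$ is supported on the smallest entries of its block of the operator, so
$$w_j^k>0\quad\Longrightarrow\quad C_j^k\le C_i^k+\eta\mu_k\quad\text{for all }i.\tag{13}$$

To prove (C1), we show by downward induction on $k$ that $w_j^k=0$ for all $j>t+1$. For $k=\ell$, this follows from (13) and
$$C_j^\ell-C_{t+1}^\ell\ge\frac1{4N}-2\nu>\eta\mu_\ell.$$
Assume it for $k+1$, and let $i\le t+1$ be the first index in the support of $w^{k+1}$. Then $(Ew^{k+1})_j=\mu_{k+1}$ and $(Ew^{k+1})_i\le0$. Since $C^k-C^{k+1}=4\eta\sum_{l>k}Ew^l$,
$$C_j^k-C_i^k\ge C_j^{k+1}-C_i^{k+1}+4\eta\mu_{k+1}\ge3\eta\mu_{k+1}>\eta\mu_k.$$
So $w_j^k=0$ by (13). The same holds for the truncation $u'$ of $u$. The left side of (12) therefore vanishes, and $Q(u)=Q(u')$.

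To prove (C2), note that the last term of $C_j^k$ has absolute value at most $8\eta\ell=1/16$. Taking $i=N$ in (13) shows that every $j$ in the support of $Q(u)$ has
$$u_j\ge-\nu-\tfrac14-\tfrac18-\eta\ge-\tfrac12.$$
Hence $\langle Q(u),u+\mathbf1\rangle\ge1/2$.

**Step 4** constructs a chain that comes from a game.

Let $N$ be even and $\eta=\nu=1/32$. Define $\operatorname{smax}(b)=\max_w\{\langle w,b\rangle-\sum_j\psi(w_j)\}$, where $w$ ranges over probability vectors. Its value lies in $[\max b-\eta,\max b]$. Its gradient is the maximizing $w$, which is supported on entries that are at least $\max b-\eta$. By (11), this gradient is $(2/\lambda)$-Lipschitz from $\ell_\infty$ to $\ell_1$. Put
$$\gamma_j=\operatorname{smax}\big(0,(u_i+\tfrac12)_{i<j,\ j-i\text{ odd}}\big),\qquad b_j=u_j-2\gamma_j,$$
$$f(u)=\operatorname{smax}\big(-\tfrac34,(b_j)_{j\text{ odd}}\big)-\operatorname{smax}\big(-\tfrac34,(b_j)_{j\text{ even}}\big).$$
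Give the odd coordinates to the minimizing player and the even ones to the maximizing player. If $w_j$ is the weight of $b_j$ in its outer $\operatorname{smax}$, the operator of this game is
$$Q=w+2\sum_jw_j\nabla\gamma_j\ \ge\ w\ \ge\ 0.$$
This formula shows that $\|Q\|_1\le6$ and that $Q$ has Lipschitz constant at most $44/\lambda=O(\log N)$.

Under the hypothesis of (C1), every $j>t+1$ has $\gamma_j\ge\frac12-\nu-\eta$, because of the entry $i=j-1$. Hence $b_j\le-\frac{27}{32}<-\frac34-\eta$, and $w_j=0$. The remaining $b_j$ depend only on $u_1,\dots,u_{t+1}$. This proves (C1). It also shows that truncation leaves $f(u)$ unchanged, so Step 1 applies to $F(z)=f(Bz)$ with function values included.

For (C2), let $j$ be the first index with $u_j\ge-\frac12$. Then $\gamma_j\le0$, so $b_j\ge-\frac12$. The outer $\operatorname{smax}$ containing $b_j$ therefore puts all its weight on entries $b_i\ge-\frac12-\eta$. For these, $u_i=b_i+2\gamma_i\ge-\frac12-3\eta$. Hence $\langle Q(u),u+\mathbf1\rangle\ge\frac12-3\eta\ge\frac14$.

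**Step 5** chooses the scale.

Multiply either instance by $16\epsilon$, and pad it with unused coordinates. By Step 1, fewer than $N$ queries leave expected gap at least $2\epsilon$ on some instance.

For a sufficiently large absolute constant $C$, the monotone instance satisfies Assumption 1 when $C\log^3N\le\kappa$, and fits in dimension $d$ when $CN^3\log N\le d$. For the Minty game, the conditions are $C\log N\le\kappa$ and $CN\log N\le d$. Taking the largest admissible $N$ proves (I) and (II). ∎
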